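\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newenvironment{proof}{\vspace{.1cm}\noindent{\sc Proof.}\ }{\hfill$\Box$\vspace{.15cm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE\bf On the Poincar\'e--Bendixson property of Lur'e systems with butterfly and multi-loop hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback loops that contain a Preisach operator with a sign-indefinite weighting function have so far been analyzed through sufficient stability conditions. We give a necessary and sufficient condition for observable second-order plants, assuming that the weighting function is bounded and compactly supported and that the loop is stable for each constant gain in the slope range of the operator. All solutions converge to equilibria if and only if there is no periodic solution with one maximum and one minimum per period. For a damped oscillator this yields a test, with the best possible constant, on the signed-areas of the hysteresis loops. Under the same assumptions, a Poincar\'e--Bendixson theorem holds if the weighting function has one sign and the plant has no stable zero. In contrast, every smooth interval map is a return map of any given damped oscillator with a suitable butterfly operator. For observable plants of any order with one lightly damped mode and all other modes stable, we prove the Poincar\'e--Bendixson theorem for all multi-loop operators with sufficiently small slopes.
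\end{abstract}

\section{Introduction}

Many materials used in actuators respond to an input in a way that depends on its past extrema and not on its speed. The Preisach operator \cite{Mayergoyz,BS} describes this memory as a weighted superposition of relays. If the weighting function has one sign, all input-output loops have the same orientation. The strain of a piezoelectric or magnetostrictive material behaves differently, since it traces a butterfly whose two wings have opposite orientations \cite{Drincic}.

The stability of a linear plant in feedback with hysteresis has been studied since the work of Yakubovich \cite{Yakubovich}. The available tests rest on slope bounds or on the energy that the hysteresis dissipates \cite{LR,Gorbet,Ruderman}. They give sufficient conditions for all solutions to approach the set of equilibria.

Vasquez-Beltran, Jayawardhana and Peletier \cite{VJP} showed that Preisach operators whose weighting function takes both signs produce butterfly loops and loops with many subloops. Using \cite{VJP2}, they also obtained a circle criterion for the resulting Lur'e system. This criterion sees only the extreme slopes of the operator. It leaves open how the loops themselves decide stability, and what the system does when it is not stable. For a memoryless nonlinearity and a second-order plant, such questions are answered with the Poincar\'e--Bendixson theorem. With a Preisach operator the state space is infinite-dimensional, the equilibria form continua, and trajectories cross in the phase plane.

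Three lines of earlier work come closest to these questions. Firstly, there are local results on hysteretic perturbations of a stable periodic solution \cite{BP,BPR} and on Hopf bifurcation \cite{ARZ}. Secondly, convergence to equilibrium has been established for dissipative hysteretic oscillators, recently for a Duhem model in \cite{MM}. Thirdly, planar systems switched by a single relay have been analyzed. Their limit sets are described for particular pairs of vector fields in \cite{CSR}, and they can be chaotic when the linear part is unstable \cite{Saito,Newcomb}. We are not aware of a global description of the limit sets, or of an exact stability condition, for a general Preisach operator.

In this work we prove four results for bounded, compactly supported weighting functions and observable plants. The first three concern second-order plants under the hypothesis of Kalman's conjecture, namely that the loop is stable for every constant gain between the extreme slopes.
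\begin{enumerate}
\item For a weighting function of arbitrary sign, every solution converges to an equilibrium if and only if there is no \emph{simple cycle}, that is, no periodic solution with one maximum and one minimum per period (Theorem \ref{th:exact}). Stability is thus decided by the hysteresis loops studied in \cite{VJP}.
\item For the plant $1/(s^2+a_1s+a_0)$, it suffices to bound the signed-area of each loop by an explicit multiple of its squared width. Opposite subloops cancel in this test, the largest slope plays no role, and the constant is optimal (Theorem \ref{th:area}).
\item If the weighting function has one sign and the plant has no zero in the open left half-plane, every solution tends to an equilibrium or to a simple cycle (Theorem \ref{th:PB}). For butterfly operators this fails in a strong sense: with any stable plant $1/(s^2+a_1s+a_0)$, the successive maxima can be made to follow any prescribed smooth interval map (Theorem \ref{th:universal}).
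\item For a plant of any order with one lightly damped mode and all other modes stable, every bounded solution tends to an equilibrium or to a simple cycle if the slopes are small. The weighting function may have any sign, and the slope bound does not shrink with the damping (Theorem \ref{th:order}).
\end{enumerate}
The third result shows that the first one covers chaotic systems.

Section \ref{sec:prelim} collects the properties of the Preisach operator that we need. Section \ref{sec:exact} contains the exact stability condition and Section \ref{sec:area} the signed-area criterion. Section \ref{sec:dichotomy} compares sign-definite and butterfly operators, Section \ref{sec:order} treats plants of higher order, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

{\bf Notation.} We write $\R_+=[0,\infty)$, $\|\cdot\|_\infty$ for the supremum norm, and $f^j$ for the $j$-th iterate of a map $f$. Smooth means $C^\infty$.

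\subsection{Preisach operator}

Let $P=\{(\alpha,\beta)\in\R^2\,|\,\alpha>\beta\}$. The relay $(\alpha,\beta)$ switches to $+1$ (on) when the input exceeds $\alpha$, and to $-1$ (off) when the input falls below $\beta$. Throughout the paper, the weighting function $\mu:P\to\R$ is measurable, bounded, and zero outside a bounded set.

We use the standard description of the memory by play operators \cite[Ch.~2]{BS}. An \emph{interface} is a $1$-Lipschitz function $L:\R_+\to\R$, and $L(0)$ is the current input. The set $\mathcal I$ of interfaces, with locally uniform convergence, is the closure of the usual staircases. The output is
\[
Y(L)=\iint_P\mu(\alpha,\beta)\sgn\Big(L\big(\tfrac{\alpha-\beta}{2}\big)-\tfrac{\alpha+\beta}{2}\Big)\dd\alpha\dd\beta,
\]
where the sign is the state of the relay. A monotone change of the input to the value $p$ replaces $L$ by
\begin{equation}\label{eq:pi}
(\pi_pL)(r)=\min\{p+r,\max\{p-r,L(r)\}\}.
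\end{equation}
This rule extends to continuous inputs. The interfaces $L_t,\tilde L_t$ generated by inputs $u,\tilde u$ satisfy, for each $r$,
\begin{multline}\label{eq:lip}
|L_t(r)-\tilde L_t(r)|\\ \le\max\Big\{|L_0(r)-\tilde L_0(r)|,\ \max_{[0,t]}|u-\tilde u|\Big\}.
\end{multline}
From \eqref{eq:pi} one obtains the return-point property
\begin{equation}\label{eq:rpm}
\pi_q\pi_{p'}\pi_q\pi_p=\pi_q\pi_p\quad\text{for $p'$ between $p$ and $q$},
\end{equation}
with the end points included.

As in \cite{VJP,VJP2}, let $\lambda_m\le0\le\lambda_M$ be the infimum and the supremum of the numbers
\[
2\int_\beta^\alpha\mu(\alpha,\beta')\dd\beta',\qquad 2\int_\beta^\alpha\mu(\alpha',\beta)\dd\alpha'
\]
over $(\alpha,\beta)\in P$. When a monotone input passes a given level, the relays that switch form a segment that is parallel to an axis and ends on the diagonal. The slope of the output is twice the integral of $\mu$ over this segment. Hence, for a $C^1$ input, the locally Lipschitz function $y(t)=Y(L_t)$ satisfies
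\begin{equation}\label{eq:slope}
\dot y=\psi\dot u,\qquad \lambda_m\le\psi\le\lambda_M,
\end{equation}
almost everywhere. Where $\dot u=0$, this follows from \eqref{eq:lip}.

\begin{lemma}\label{lem:word}
Let $\lambda=\max\{-\lambda_m,\lambda_M\}$. Then $Y(\pi_{p_3}\pi_{p_2}\pi_{p_1}L)$ is $6\lambda$-Lipschitz in each $p_i$.
\end{lemma}

\begin{proof}
Replacing $p_i$ by $p_i'$ affects only relays with a threshold in the interval $I$ between these values. On a line parallel to an axis, two interfaces disagree on a single segment and with a single sign. The integral of $\mu$ over any such segment has modulus at most $\lambda$. Integrate first over the lines $\alpha\in I$. Then integrate over the lines $\beta\in I$ with the part $\alpha\in I$ removed, which leaves at most two segments on each line. The output changes by at most $2(\lambda+2\lambda)|I|$.
\end{proof}

An input that oscillates between $m$ and $M>m$, with one maximum and one minimum per period, produces a hysteresis loop with signed-area \cite[Sec.~III]{VJP}
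\[
\mathbb A(M,m)=-\oint y\dd u=2\iint\limits_{\mathclap{m<\beta<\alpha<M}}\mu(\alpha,\beta)(\alpha-\beta)\dd\alpha\dd\beta .
\]
Following \cite{VJP}, we speak of a \emph{butterfly operator} if some loop whose two branches differ has zero signed-area.

\subsection{Lur'e system and simple cycles}

We study the system
\begin{equation}\label{eq:lure}
\dot x=Ax-By,\qquad u=Cx,\qquad y(t)=Y(L_t),
\end{equation}
where $x\in\R^n$ and $L_t$ is generated by the scalar input $u$. Its states are the pairs $(x,L)$ with $L(0)=Cx$, and $\mathcal E$ is the set of states with $Ax=BY(L)$. By \eqref{eq:lip} and Picard iteration, each initial state has a unique global solution, with $x\in C^1$. On bounded time intervals it depends continuously on the initial state and on a scalar factor multiplying $\mu$.

\begin{definition}
A \emph{simple cycle} is a periodic solution of \eqref{eq:lure} for which $u$ is not constant and a period splits into two intervals on which $u$ is monotone.\hfill$\triangle$
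\end{definition}

\begin{definition}
System \eqref{eq:lure} is \emph{set stable} if every solution approaches $\mathcal E$ as $t\to\infty$. It has the \emph{Poincar\'e--Bendixson property} if every solution with bounded $x$ converges to a point of $\mathcal E$ or approaches the orbit of one simple cycle.\hfill$\triangle$
\end{definition}

Both notions refer to the full state, including the interface. Set stability is the attraction property considered in \cite[Sec.~V]{VJP}.

We record two consequences of \eqref{eq:lip}. First, comparison with a constant input shows that $L_t$ converges whenever $u$ does. If $A$ is Hurwitz, then $x$ is bounded because $Y$ is, and convergence of $u$ implies convergence of the state to a point of $\mathcal E$.

Second, let $t_0<t_1<\cdots$ be successive times at which $u$ reverses direction, and put $u_j=u(t_j)$ and $L^j=L_{t_j}$. By \eqref{eq:rpm}, for $j\ge1$,
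\begin{equation}\label{eq:turn}
L^j=\pi_{u_j}\pi_{u_{j-1}}L^j,\qquad L^{j+2}=\pi_{u_{j+2}}\pi_{u_{j+1}}L^j .
\end{equation}
Therefore
\begin{equation}\label{eq:cauchy}
\|L^{j+2}-L^j\|_\infty\le|u_{j+2}-u_j|+|u_{j+1}-u_{j-1}|.
\end{equation}

\section{Set stability of a second-order Lur'e system}\label{sec:exact}

In this section and the next two, $n=2$, the pair $(A,C)$ is observable, and
\[
C(sI-A)^{-1}B=\frac{b_1s+b_0}{s^2+a_1s+a_0},
\]
where the denominator is $\det(sI-A)$. We use the hypothesis
\begin{equation}\tag{H}\label{eq:H}
A-\lambda BC\text{ is Hurwitz for all }\lambda\in[\lambda_m,\lambda_M].
\end{equation}
It includes the value $\lambda=0$, so all solutions are bounded.

Put $v=\dot u$, and call $F=a_0u+b_0y$ the \emph{force}. The force is a function $F(L)$ of the interface. By observability, $(v,L)$ determines the state. From \eqref{eq:slope},
\begin{equation}\label{eq:vF}
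\dot v=-cv-F,\qquad \dot F=kv,
\end{equation}
with $c=a_1+b_1\psi$ and $k=a_0+b_0\psi$. Under \eqref{eq:H} we have $c>0$ and $k\ge k_0$ for a constant $k_0>0$.

Since \eqref{eq:vF} is linear, $(v,F)$ never vanishes along a nonconstant solution. The zeros $t_j$ of $v$ are therefore isolated reversals, with $F>0$ at maxima and $F<0$ at minima. The motion between two reversals is a \emph{swing}, either a \emph{rise} or a \emph{fall}, of length $\ell_j=|u_{j+1}-u_j|$. The reflection
\[
(x,L,\mu(\alpha,\beta))\mapsto(-x,-L,\mu(-\beta,-\alpha))
\]
exchanges rises and falls and preserves $\lambda_m$ and $\lambda_M$.

The solution \emph{released at} $L$ is the one with $v(0)=0$ and $L_0=L$. If $F(L)<0$, it has $v>0$ on a maximal interval $(0,T)$ with $T\le\infty$, and we set $U(L)=\lim_{t\to T}u(t)$. If $F(L)\ge0$, we set $U(L)=L(0)$. The end point $D(L)$ of a fall is defined symmetrically.

\begin{lemma}\label{lem:cont}
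Under \eqref{eq:H}, the maps $U$ and $D$ are continuous.
\end{lemma}

\begin{proof}
Suppose that $v\ge0$ on $[t,t']$ along some solution, and let $\Delta=u(t')-u(t)$. On this interval $v\dot v\le-Fv$ and $F\ge F(t)+k_0(u-u(t))$. Integration gives $0\le v(t)^2-2F(t)\Delta-k_0\Delta^2$, so
\begin{equation}\label{eq:stop}
\Delta\le |v(t)|/\sqrt{k_0}+2\max\{-F(t),0\}/k_0 .
\end{equation}

Let $\tilde L\to L$. If $F(L)\ge0$, then \eqref{eq:stop} at $t=0$ gives $U(\tilde L)\to L(0)$. If $F(L)<0$, fix $t\in(0,T)$. For $\tilde L$ near $L$ we have $\tilde v>0$ on $(0,t]$. Near time zero this holds because $\tilde F<0$, and afterwards by continuous dependence. Thus every limit point of $U(\tilde L)-u(t)$ lies between $0$ and the right side of \eqref{eq:stop}. That bound tends to zero as $t\to T$, because either $T$ is the time of a maximum or the solution converges to an equilibrium. Hence $U(\tilde L)\to U(L)$. The claim for $D$ follows by reflection.
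\end{proof}

The same proof gives continuity with respect to a scalar factor multiplying $\mu$, as long as \eqref{eq:H} holds.

\begin{lemma}\label{lem:cycle}
Assume \eqref{eq:H}. If $M>m$ and
\begin{equation}\label{eq:cycle}
\begin{aligned}
L^-&=\pi_mL^+,& D(L^+)&=m,\\
L^+&=\pi_ML^-,& U(L^-)&=M,
\end{aligned}
\end{equation}
then the solution released at $L^+$ is a simple cycle.
\end{lemma}

\begin{proof}
Since $U(L^-)>m$, we have $F(L^-)<0$. The fall from $L^+$ therefore takes finite time, as otherwise it would converge to an equilibrium with interface $L^-$. The same holds for the rise from $L^-$, which ends at the initial state.
\end{proof}

\begin{lemma}\label{lem:monotone}
Assume \eqref{eq:H}. If a solution has infinitely many reversals and $(\ell_j)$ is eventually monotone, then it converges to an equilibrium or approaches the orbit of a simple cycle.
\end{lemma}

\begin{proof}
The terms $|u_{j+2}-u_j|=|\ell_{j+1}-\ell_j|$ are summable. So the maxima converge to some $M$, the minima converge to some $m$, and by \eqref{eq:cauchy} the corresponding interfaces converge to some $L^+$ and $L^-$. If $M=m$, then $u$ converges.

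If $M>m$, Lemma \ref{lem:cont} gives \eqref{eq:cycle} in the limit, so the states at the maxima converge to a point of a simple cycle. As $v$ changes sign on this cycle, continuous dependence shows that $t_{j+2}-t_j$ stays bounded. The solution therefore approaches the orbit of the cycle.
\end{proof}

It remains to treat solutions in which one swing is no longer than its two neighbors. This is the pattern that closes a minor loop, familiar from rainflow counting \cite{BS}. The next lemma is the key step. It shows that a single closed minor loop, even in a transient, forces a simple cycle. The idea is to find a curve of states on which the return map restores the memory whenever it restores the input. On that curve we can argue as for a fixed point of an interval map.

\begin{lemma}\label{lem:minor}
Assume \eqref{eq:H}. If three consecutive swings of some solution satisfy $\ell_j\le\min\{\ell_{j-1},\ell_{j+1}\}$, then there is a simple cycle whose input stays between $u_j$ and $u_{j+1}$.
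\end{lemma}

\begin{proof}
By reflection, we may assume that $M_0=u_j$ is a maximum. With $m_0=u_{j+1}$ we have $u_{j-1}\le m_0$ and $u_{j+2}\ge M_0$. Put $K=L^{j+1}$, and $K_M=\pi_MK$ for $M\in[m_0,M_0]$. Three applications of \eqref{eq:rpm} give
\begin{equation}\label{eq:three}
K_{M_0}=L^j,\quad \pi_{m_0}K_M=K,\quad \pi_M\pi_mK_M=K_M
\end{equation}
for $m_0\le m\le M$. By Lemma \ref{lem:cont}, the functions
\[
m(M)=D(K_M),\qquad R(M)=U(\pi_{m(M)}K_M)
\]
are continuous.

The force $F(K_M)$ increases strictly with $M$, is negative at $m_0$, and is positive at $M_0$. Let $M_e$ be its zero. Then $m(M_e)=M_e>m_0$ and $m(M_0)=m_0$. Let $M_1$ be the smallest $M>M_e$ with $m(M)=m_0$. On $(M_e,M_1]$ we have $m_0\le m(M)<M$. By \eqref{eq:three} and Lemma \ref{lem:cycle}, every fixed point of $R$ in this interval gives the required cycle. Moreover,
\[
R(M_1)=U(K)=u_{j+2}\ge M_1 .
\]

Suppose that there is no such fixed point. Then $R(M)>M$ on all of $(M_e,M_1]$. For these $M$, the solution released at $K_M$ falls to $m(M)$, where $F<0$, and returns to the level $M$ at a finite time $T$ with $v(T)>0$. By \eqref{eq:three}, $F(T)=F(0)>0$. During $[0,T]$ only relays with both thresholds in $[m(M),M]$ switch, so
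\[
|\psi|\le2\|\mu\|_\infty\,(M-m(M)).
\]
This bound tends to zero as $M\to M_e$.

Let $V=a_0v^2+2\epsilon vF+F^2$. For $\psi=0$,
\[
\dot V=-2a_0(a_1-\epsilon)v^2-2\epsilon a_1vF-2\epsilon F^2 .
\]
Fix $\epsilon>0$ so small that this form is negative definite. It stays negative definite for small $|\psi|$. Hence $V(T)<V(0)$ when $M$ is near $M_e$. But $V(T)>F(T)^2=V(0)$, a contradiction.
\end{proof}

\begin{theorem}\label{th:exact}
Let $n=2$, let $(A,C)$ be observable, and assume \eqref{eq:H}. For a weighting function of arbitrary sign, the following are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{eq:lure} is set stable.
\item[(b)] Every solution converges to a point of $\mathcal E$.
\item[(c)] There is no simple cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). The orbit of a simple cycle is compact and disjoint from the closed set $\mathcal E$, so (a) implies (c).

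Assume (c) and take a nonconstant solution. If it has finitely many reversals, then $u$ converges. Otherwise Lemma \ref{lem:minor} shows that $\ell_j\le\ell_{j-1}$ implies $\ell_{j+1}<\ell_j$. So $(\ell_j)$ is eventually monotone, and Lemma \ref{lem:monotone} gives convergence to an equilibrium.
\end{proof}

Condition (c) is finite-dimensional. Along a simple cycle with extrema $m<M$, the relays outside the triangle $m<\beta<\alpha<M$ are frozen and add a constant $z$ to the output. The possible values of $z$ form a compact interval, because the interfaces through the corner $(M,m)$ form a compact convex set. Thus \eqref{eq:cycle} reduces to two scalar equations in $(M,m,z)$, one for each branch of the hysteresis loop.

\section{Signed-area criterion}\label{sec:area}

We now turn Theorem \ref{th:exact} into an explicit test for the damped oscillator
\begin{equation}\label{eq:osc}
\ddot u+a_1\dot u+a_0u+y=0,\qquad a_0,a_1>0 .
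\end{equation}
Here \eqref{eq:H} means $k_0:=a_0+\lambda_m>0$. On a rise we regard the speed as a function $w(u)$. The kinetic energy $W=w^2/2$ satisfies
\begin{equation}\label{eq:W}
W'=-a_1w-F .
\end{equation}

For $4k>a_1^2$, put
\[
\theta(k)=\exp\Big(\frac{-\pi a_1}{\sqrt{4k-a_1^2}}\Big),
\]
and put $\theta(k)=0$ for $0<4k\le a_1^2$. Under the linear force $k(u-e)$, a rise from rest at $m<e$ ends at $e+\theta(k)(e-m)$, in infinite time if $\theta(k)=0$. Finally, let
\[
\tau(k)=\frac{1-\theta(k)}{1+\theta(k)} .
\]

The following cycle will show that our test is sharp. It is also the starting point of the construction in Section \ref{sec:dichotomy}.

\begin{lemma}\label{lem:base}
For all small $\gamma>0$ there is a smooth $\mu_0\ge0$, invariant under $(\alpha,\beta)\mapsto(-\beta,-\alpha)$ and supported in
\[
[1-2\gamma,1-\gamma]\times[-1+\gamma,-1+2\gamma],
\]
for which \eqref{eq:osc} has a simple cycle with extrema $\pm1$. Its rise has $\dot v<0$ at the level $1-4\gamma$. The mass $h=\iint\mu_0$ tends to $a_0\tau(a_0)$ as $\gamma\to0$.
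\end{lemma}

\begin{proof}
Let $\mu_0$ be $h$ times a symmetric nonnegative bump of unit mass with the stated support. On the rise from rest at $-1$, the force is $a_0u-h$ up to the level $1-2\gamma$. Under this linear force alone, the end point of the rise increases with $h$ and equals $1$ for $h^*=a_0\tau(a_0)$.

Fix $0<h_1<h^*<h_2$ and let $\gamma$ be small. For $h=h_1$ the rise ends below $1-2\gamma$. For $h=h_2$ it reaches $1-2\gamma$ with kinetic energy bounded away from zero. By \eqref{eq:W} it loses only $O(\gamma)$ before the level $1$, so it passes that level. By continuity, some $h\in(h_1,h_2)$ makes the rise end at $1$. Symmetry and Lemma \ref{lem:cycle} give the cycle. Since $h_1$ and $h_2$ are arbitrary, we can arrange that $h\to h^*$.

On this cycle $W(1-4\gamma)=O(\gamma)$, while $W(0)$ has a positive limit. So $\dot v<0$ somewhere below the level $1-4\gamma$. Up to that level,
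\begin{equation}\label{eq:acc}
\tfrac{\rm d}{{\rm d}t}\big(e^{a_1t}\dot v\big)=-a_0e^{a_1t}v\le0,
\end{equation}
so $\dot v$ stays negative.
\end{proof}

\begin{theorem}\label{th:area}
Consider \eqref{eq:osc} with $k_0=a_0+\lambda_m>0$. If
\begin{equation}\label{eq:area}
\mathbb A(M,m)<k_0\,\tau(k_0)\,(M-m)^2\quad\text{for all }M>m,
\end{equation}
then every solution converges to an equilibrium. For every $a_1>0$ and $k_0>0$, this statement becomes false if $k_0\tau(k_0)$ is replaced by a larger constant.
\end{theorem}

\begin{proof}
Suppose that there is a simple cycle with extrema $m<M$, and let $w$ be the speed on its rise. Put $e=m+(M-m)/(1+\theta(k_0))$. Under the force $\bar F=k_0(u-e)$, the rise from rest at $m$ also ends at $M$. Let $\bar w$ be its speed. The function $F-\bar F$ is continuous and nondecreasing, and
\[
(W-\bar W)'=-a_1(w-\bar w)-(F-\bar F)\quad\text{on }[m,M].
\]

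We claim that $w\ge\bar w$. Otherwise, let $(p,q)$ be a maximal interval on which $w<\bar w$. The speeds agree at $p$ and $q$, so $F-\bar F\ge0$ at $p$ and $F-\bar F\le0$ at $q$. Then $F=\bar F$ on $[p,q]$, and $W-\bar W$ increases strictly there. This is impossible, since it vanishes at both ends.

Consequently,
\begin{align*}
a_1\int_m^Mw\dd u&\ge a_1\int_m^M\bar w\dd u=-\int_m^M\bar F\dd u\\
&=\tfrac12k_0\tau(k_0)(M-m)^2 .
\end{align*}
The same bound holds for the fall. Multiplying \eqref{eq:osc} by $\dot u$ and integrating over a period gives
\[
\mathbb A(M,m)=a_1\oint v^2\dd t\ge k_0\tau(k_0)(M-m)^2 .
\]
Thus \eqref{eq:area} excludes simple cycles, and Theorem \ref{th:exact} applies.

For sharpness, take $a_0=k_0$ and the function $\mu_0$ of Lemma \ref{lem:base}, which has $\lambda_m=0$. Here $\mathbb A\le4h$, and $\mathbb A=0$ unless $M-m\ge2-4\gamma$. Hence $\mathbb A/(M-m)^2\le h/(1-2\gamma)^2$. This bound tends to $k_0\tau(k_0)$, although a simple cycle exists.
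\end{proof}

\begin{example}
Take the symmetric butterfly of \cite[Sec.~III]{VJP}, scaled by $\epsilon>0$, so that $\mu=\epsilon\sgn(\alpha+\beta)$ for $-1<\beta<\alpha<1$ and $\mu=0$ elsewhere. Then $\lambda_M=-\lambda_m=4\epsilon$. Let $a_0=1$ and $a_1=0.02$. The plant has gain $50$ at frequency one, so the circle criterion of \cite{VJP} requires $\epsilon<0.005$.

The ratio $\mathbb A/(M-m)^2$ is largest for $M=1$ and some $m=-p$ with $p\in[0,1]$. For these loops it equals
\[
\frac\epsilon3\Big(1+p-\frac{8p^3}{(1+p)^2}\Big)<0.4\,\epsilon .
\]
If $\epsilon\le0.035$, then $0.86\le k_0\le1$ and $k_0\tau(k_0)>0.0145$. Theorem \ref{th:area} therefore proves convergence on a range of $\epsilon$ that is seven times as large.
\end{example}

\section{Sign-definite and butterfly operators in the feedback loop}\label{sec:dichotomy}

Theorem \ref{th:exact} says that a nonconvergent solution forces the existence of a simple cycle. We now ask whether the solution must approach such a cycle. For sign-definite weighting functions, we use the classical fact that the Preisach memory preserves order.

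\begin{theorem}\label{th:PB}
Let $n=2$, let $(A,C)$ be observable, and assume \eqref{eq:H} and $b_0b_1\le0$. If $\mu\ge0$ or $\mu\le0$, then \eqref{eq:lure} has the Poincar\'e--Bendixson property.
\end{theorem}

\begin{proof}
Changing the signs of both $B$ and $\mu$ if necessary, we may assume that $\mu\ge0$. By \eqref{eq:vF}, a simple cycle satisfies $0<\oint cv^2\dd t=b_0\mathbb A(M,m)$. If $b_0\le0$ there is no such cycle, and Theorem \ref{th:exact} applies.

Let $b_0>0$, so that $b_1\le0$. We show that $\ell_j\le\ell_{j-1}$ implies $\ell_{j+1}\le\ell_j$. By reflection, we may take $u_j$ to be a maximum, and then $u_{j-1}\le u_{j+1}$. Formula \eqref{eq:pi} gives $L^{j+1}\ge L^{j-1}$.

Label the rises from $u_{j-1}$ and $u_{j+1}$ by $1$ and $2$. At a common level, every relay that is on during the first rise is also on during the second. Hence $F_2\ge F_1$. Every relay that switches during the second rise at this level also switches during the first, so $\psi_2\le\psi_1$ and $c_2\ge c_1>0$. The kinetic energies satisfy $W_i'=-c_iw_i-F_i$. It follows that $(W_2-W_1)'\le0$ almost everywhere on the set where $W_2>W_1$. Since $W_2(u_{j+1})=0$, we get $W_2\le W_1$ on the common range. As $W_1(u_j)=0$, the second rise does not pass $u_j$.

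Every nonconstant solution thus has finitely many reversals or an eventually monotone sequence $(\ell_j)$. In the first case it converges, and in the second Lemma \ref{lem:monotone} applies.
\end{proof}

The conclusion fails as soon as the weighting function is allowed to be two-sided in the sense of \cite{VJP}, even with a straight boundary between the signs.

\begin{theorem}\label{th:universal}
Let $a_0,a_1,\eta>0$ and let $f:[0,1]\to[0,1]$ be smooth. There are a smooth compactly supported $\mu$ and numbers $\kappa\in\R$ and $\delta>0$ with the following properties.
\begin{enumerate}
\item[(a)] We have $\mu\ge0$ for $\alpha+\beta\ge\kappa$ and $\mu\le0$ for $\alpha+\beta\le\kappa$. The negative part of $\mu$ has mass less than $\eta$, and $\mu$ defines a butterfly operator.
\item[(b)] The oscillator \eqref{eq:osc} satisfies \eqref{eq:H}.
\item[(c)] For every $p\in[0,1]$, the oscillator has a solution whose successive maxima are $1+\delta f^j(p)$, $j=0,1,2,\dots$
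\end{enumerate}
\end{theorem}

\begin{proof}
We add two thin strips of relays to the weighting function of Lemma \ref{lem:base}. One strip records the last maximum and alters the next fall. The other records the last minimum and alters the next rise.

\emph{Step 1: the weighting function.} Fix a small $\gamma<1/8$ and the corresponding $\mu_0$ and $h$. Let $F_0(u)$ be the force for $\mu_0$ on a rise that starts near $-1$. It is smooth, and it equals $a_0u-h$ below $1-2\gamma$ and $a_0u+h$ above $u_*=1-\gamma$. Let $\chi\ge0$ be smooth, of unit mass, and supported in $[1-4\gamma,1-3\gamma]$. Put $X(u)=\int_u^\infty\chi$.

A constant $N\ge1$ will be fixed in Step 3. After that, $\delta$ will be taken small, in particular with $5N\delta<\gamma/2$. For Lipschitz functions $g_\pm$ that vanish to the left of $-5N$ and are constant to the right of $5N$, define
\begin{multline}\label{eq:mu}
\mu=\mu_0+\tfrac12g_+'\Big(\frac{\alpha-1}{\delta}\Big)\chi(-\beta)\\
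+\tfrac12g_-'\Big(\frac{-\beta-1}{\delta}\Big)\chi(\alpha)+\mu_1 .
\end{multline}
Here $\mu_1$ is a multiple of a smooth nonnegative bump supported in $[4,5]\times[-3,-2]$, with mass $\frac\delta2(g_+(\infty)-g_-(\infty))$.

We release the system at $\pi_{1+\delta p}\pi_{-1}\pi_6L$, with $L$ arbitrary. Suppose that the extrema remain within $5N\delta$ of $\pm1$. Then the relays of $\mu_1$ stay on. Those of the first strip are all off at each minimum, and those of the second strip are all on at each maximum. On a rise from $-1-\delta q$, the two strips therefore contribute
\[
-\tfrac\delta2g_+(\infty)+\delta g_+\big(\tfrac{u-1}{\delta}\big)+\tfrac\delta2g_-(\infty)-\delta g_-(q)X(u)
\]
to the output. The constants are cancelled by $\mu_1$, so
\begin{equation}\label{eq:force}
F=F_0(u)-\delta g_-(q)X(u)+\delta g_+\big(\tfrac{u-1}{\delta}\big).
\end{equation}
After the substitution $(u,F)\mapsto(-u,-F)$, a fall from $1+\delta p$ obeys the same formula, with $p$ in place of $q$ and with $g_+$ and $g_-$ exchanged.

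\emph{Step 2: the two parts of a swing.} The last term of \eqref{eq:force} vanishes below $u_*$, and the middle term vanishes above $u_*$. We match the kinetic energies at this level. By \eqref{eq:W}, any two rises satisfy
\begin{equation}\label{eq:diff}
(W_1-W_2)'=-\frac{2a_1(W_1-W_2)}{w_1+w_2}-(F_1-F_2).
\end{equation}
The integral of $2/(w_1+w_2)$ is at most twice the travel time $\int{\rm d}u/w_1$. By dominated convergence, it tends to this travel time as the second rise tends to the first.

Let $W^{\rm out}(q,z)$ be the energy at $u_*$ of the rise from rest at $-1-q$ under the force $F_0-zX$. This function is smooth near $(0,0)$. Let the rise of the unperturbed cycle start at time $0$ and reach $u_*$ at time $t_*$. From \eqref{eq:diff},
\begin{align*}
\partial_qW^{\rm out}(0,0)&=e^{-a_1t_*}|F_0(-1)|,\\
\partial_zW^{\rm out}(0,0)&=e^{-a_1t_*}\int_0^{t_*}e^{a_1t}vX(u)\dd t .
\end{align*}
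Let $t'$ be the time at which this rise passes $1-4\gamma$. We have $X=1$ until then, and \eqref{eq:acc} and Lemma \ref{lem:base} give
\[
a_0\int_0^{t'}e^{a_1t}v\dd t=\dot v(0)-e^{a_1t'}\dot v(t')>|F_0(-1)| .
\]
Hence
\begin{equation}\label{eq:ratio}
0<\partial_qW^{\rm out}(0,0)<a_0\,\partial_zW^{\rm out}(0,0).
\end{equation}

Above $u_*$, consider the positive force
\[
F_g(u)=a_0u+h+\delta g\big(\tfrac{u-1}{\delta}\big),
\]
where $g$ is of the type in Step 1. For $M$ near $1$, integrate backwards from rest at $M$. Let $W^{\rm in}_g(M)$ be the energy at $u_*$, and let $T_g(M)$ be the travel time. By \eqref{eq:diff},
\begin{equation}\label{eq:gain}
(W_g^{\rm in})'(M)=F_g(M)\,e^{a_1T_g(M)}>0 .
\end{equation}
The function $T_g$ is continuous, and it is $C^r$ if $g$ is. Thus $W_g^{\rm in}$ is $C^1$, and it is $C^{r+1}$ if $g$ is $C^r$.

Put $W_*=W^{\rm out}(0,0)=W_0^{\rm in}(1)$ and $c_*=(W_0^{\rm in})'(1)$, and rescale:
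\begin{align*}
\Phi(q,z)&=\big(W^{\rm out}(\delta q,\delta z)-W_*\big)/(c_*\delta),\\
\Psi_g(p)&=\big(W_g^{\rm in}(1+\delta p)-W_*\big)/(c_*\delta).
\end{align*}
As $\delta\to0$, we have $\Phi(q,z)\to\rho q+\sigma z$ in $C^1$ on bounded sets. The constants $\rho$ and $\sigma$ do not depend on $N$, and $0<\rho<a_0\sigma$ by \eqref{eq:ratio}.

Now let $g$ and $\tilde g$ range over a set that is bounded in the supremum norm. Below the level $1+5N\delta$, the forces $F_g$ and $F_{\tilde g}$ differ only on an interval of length $10N\delta$, and by at most $\delta\|g-\tilde g\|_\infty$. So \eqref{eq:diff} yields
\begin{equation}\label{eq:contract}
|\Psi_g-\Psi_{\tilde g}|\le O(\delta)\,\|g-\tilde g\|_\infty\quad\text{on }[-5N,5N].
\end{equation}
By Gronwall's inequality and the transversal crossing of $u_*$, we also have $T_g(1+\delta p)\to T_0(1)$ uniformly. Together with \eqref{eq:gain} and \eqref{eq:contract}, this shows that $\Psi_g$ tends to the identity in $C^1[-5N,5N]$, uniformly in $g$.

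By uniqueness of solutions, the fall from $1+\delta p$ ends at $-1-\delta q$, and the next rise ends at $1+\delta p'$, provided that
\begin{equation}\label{eq:match}
\Psi_{g_-}(q)=\Phi(p,g_+(p)),\quad \Psi_{g_+}(p')=\Phi(q,g_-(q)).
\end{equation}

\emph{Step 3: the choice of $g_\pm$.} Extend $f$ to a smooth map $\R\to[-1,2]$ with bounded derivative. On $[N,4N]$ put
\[
g_0(q)=\big(f(q/N-2)-\rho q\big)/\sigma .
\]
As $N\to\infty$, both $g_0'$ and $g_0(N)/N$ tend to $-\rho/\sigma\in(-a_0,0)$. We can therefore fix $N>\rho$ so that $g_0'<0$ on $[N,4N]$, and so that $g_0$ has a smooth extension with $-a_0<g_0'\le0$ which vanishes for $q\le0$ and is constant for $q\ge5N$.

Choose a smooth nondecreasing $g_+$ that vanishes for $p\le-2$, is constant for $p\ge3$, and satisfies
\[
\rho p+\sigma g_+(p)=N(p+2)\quad\text{on }[-\tfrac32,\tfrac52].
\]
On this interval, $J(p)=\Phi(p,g_+(p))$ tends to $N(p+2)$ in $C^1$, so it is invertible for small $\delta$. For $q,e\in[3N/4,17N/4]$, define $Z(q,e)$ implicitly by
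\begin{equation}\label{eq:Z}
\Phi\big(q,Z(q,e)\big)=\Psi_{g_+}\big(f(J^{-1}(e))\big).
\end{equation}
For small $\delta$ the function $Z$ is smooth, and it tends to $(f(e/N-2)-\rho q)/\sigma$ in $C^1$.

Let $\mathcal G$ be the set of $a_0$-Lipschitz functions that agree with $g_0$ outside $(N,4N)$. It is bounded and complete in the supremum norm. Take a smooth $\phi$ that is supported in $(N,4N)$ and equals $1$ on $[3N/2,7N/2]$, and set
\[
(\mathcal Tg)(q)=g_0(q)+\phi(q)\big(Z(q,\Psi_g(q))-g_0(q)\big).
\]
As $\delta\to0$, we have $\mathcal Tg\to g_0$ in $C^1$, uniformly over $g\in\mathcal G$. Since $g_0'<0$ on the support of $\phi$, it follows that $-a_0<(\mathcal Tg)'\le0$ for small $\delta$. So $\mathcal T$ maps $\mathcal G$ into itself, and by \eqref{eq:contract} it is a contraction. Let $g_-$ be its fixed point. Because $\Psi_g$ has one more derivative than $g$, the function $g_-$ is smooth.

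\emph{Step 4: verification.} Let $p\in[0,1]$. For small $\delta$, the first equation in \eqref{eq:match} has a solution $q\in[3N/2,7N/2]$. At this point $g_-(q)=Z(q,J(p))$, so by \eqref{eq:Z} the second equation holds with $p'=f(p)$. By induction, the extrema stay in the range assumed in Step 1, and (c) follows.

The only negative term in \eqref{eq:mu} is the one containing $g_-'$. Twice its integral over a segment with $\beta$ fixed is at least $\min g_-'>-a_0$. Its integral over a segment with $\alpha$ fixed is $O(\delta)$. Hence $\lambda_m>-a_0$, which is (b).

The negative term has mass $O(\delta)$ and is supported in $\alpha+\beta<-2\gamma$. The other terms are supported in $\alpha+\beta>-2\gamma$, so we take $\kappa=-2\gamma$. Finally, $\mathbb A(M,-3/2)$ is negative for $M=1-2\gamma$ and, if $\delta$ is small, positive for $M=3/2$. It vanishes for some $M$ in between. The branches of that loop differ at the level $-1+\gamma/2$, where only the negative term separates them. This proves (a).
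\end{proof}

\begin{example}
For the logistic map $f(p)=4p(1-p)$, the oscillator of Theorem \ref{th:universal} has periodic solutions with any given number of maxima per least period. It also has solutions whose maxima are dense in an interval. This happens even for the overdamped plant $1/((s+1)(s+2))$, without forcing, and with the loop stable for every constant gain in $[\lambda_m,\lambda_M]$. Deleting the negative part of $\mu$, whose mass is as small as we wish, restores the Poincar\'e--Bendixson property by Theorem \ref{th:PB}.
\end{example}

\section{Lur'e systems of arbitrary order with a lightly damped mode}\label{sec:order}

We finally show that, for a plant with one lightly damped mode, such behavior is impossible when the slopes are small. For ordinary differential equations, Smith \cite{Smith} extended the Poincar\'e--Bendixson theorem to higher order by means of a cone condition on differences of solutions. For a Preisach operator, the slope bounds do not control the difference of two arbitrary solutions. By Lemma \ref{lem:word} and \eqref{eq:turn}, however, they do control the difference between consecutive turns of one solution. We combine this with a standard cone argument.

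\begin{lemma}\label{lem:cone}
Let $0\le\vartheta<1$, and let $\eta>0$ be sufficiently small, depending only on $\vartheta$. Suppose that $p_j,q_j\ge0$ satisfy
\begin{align*}
p_{j+1}&\ge p_j-\eta(p_j+q_j),\\
q_{j+1}&\le\vartheta q_j+\eta(p_j+q_j).
\end{align*}
Then $p_j+q_j\to0$ geometrically, or $q_j\le\sqrt\eta\,p_j$ for all large $j$.
\end{lemma}

\begin{proof}
If $q_j\le\sqrt\eta\,p_j$, then
\[
q_{j+1}\le(\vartheta\sqrt\eta+2\eta)p_j\le\sqrt\eta(1-2\eta)p_j\le\sqrt\eta\,p_{j+1},
\]
so the inequality persists. If it never holds, then $p_j<q_j/\sqrt\eta$ and $q_{j+1}\le(\vartheta+\eta+\sqrt\eta)q_j$ for all $j$.
\end{proof}

\begin{theorem}\label{th:order}
Let $A_0$ have simple eigenvalues $\pm i\omega$ with $\omega>0$, and let its other eigenvalues have negative real part. Let $(A_0,C)$ be observable. There is $\epsilon>0$, depending only on $(A_0,B,C)$, such that \eqref{eq:lure} has the Poincar\'e--Bendixson property whenever
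\[
\|A-A_0\|\le\epsilon,\qquad -\epsilon\le\lambda_m\le\lambda_M\le\epsilon .
\]
If $A$ is also Hurwitz, then (a), (b) and (c) of Theorem \ref{th:exact} are equivalent.
\end{theorem}

\begin{proof}
The symbols $O(\cdot)$ and $o(1)$ refer to $\epsilon\to0$ and are uniform in $A$, in $\mu$ and in the solution. Let $\Pi$ be the real spectral projection of $A_0$ for $\pm i\omega$, and put $Q=I-\Pi$ and $T=\pi/\omega$. We use a norm $|x|=|\Pi x|+|Qx|$ such that
\[
|\Pi x|^2=(C\Pi x)^2+(CA_0\Pi x/\omega)^2
\]
and $|e^{A_0T}Qx|\le\vartheta|Qx|$ for some $\vartheta<1$. On the range of $\Pi$, the flow $e^{A_0t}$ is an isometry and $e^{A_0T}=-I$. Consider a nonconstant solution with bounded $x$.

\emph{Step 1: the reversals.} The vector $z=\dot x$ satisfies $\dot z=(A-\psi BC)z$, so it never vanishes, and
\[
z(t+s)=e^{A_0s}z(t)+O(\epsilon)|z(t)|,\qquad0\le s\le2T .
\]
Apply Lemma \ref{lem:cone} to $|\Pi z(jT)|$ and $|Qz(jT)|$. In the first case $z$ decays exponentially, and the solution converges to an equilibrium.

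In the second case, $Qz(t)=o(1)|z(t)|$ for all large $t$. On $[t,t+2T]$, the function $\dot u=Cz$ and its derivative then differ by $o(1)|z(t)|$ from a sinusoid of frequency $\omega$ and amplitude $|z(t)|$ and from its derivative. Hence the zeros $t_j$ of $\dot u$ are eventually reversals, and $T_j=t_{j+1}-t_j=T+o(1)$. From now on $j$ is large.

\emph{Step 2: consecutive turns.} Put
\[
d_j=x(t_{j+2})-x(t_j),\qquad e_j=|d_j|+|d_{j-1}| .
\]
For $0\le s\le S=\min\{T_j,T_{j+2}\}$, let
\[
\Delta(s)=x(t_{j+2}+s)-x(t_j+s).
\]
By \eqref{eq:turn} and Lemma \ref{lem:word}, the outputs at these two times differ by at most $6\epsilon(|C\Delta(s)|+|Cd_j|+|Cd_{j-1}|)$. Thus
\[
\dot\Delta=A_0\Delta+O(\epsilon)(|\Delta|+e_j)
\]
at every $s$. It follows that $\Delta(S)=e^{A_0T}d_j+o(1)e_j$ and $\dot\Delta(S)=O(e_j)$. Since $C\dot\Delta(0)=0$, we also have
\begin{equation}\label{eq:section}
CA_0d_j=O(\epsilon)e_j .
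\end{equation}

At $s=S$ one of the two swings has ended. The other has speed $|C\dot\Delta(S)|=O(e_j)$ and continues for a time $S'=o(1)$. Let $\bar z$ be the value of $z$ at its end. Then $C\bar z=0$, and both $Q\bar z$ and $C\Pi\bar z$ are $o(1)|\bar z|$. During the remaining time, $z=\bar z+o(1)|\bar z|$ and $\ddot u=\pm\omega|\bar z|(1+o(1))$ with a fixed sign. Hence $S'|\bar z|=O(e_j)$, and
\[
d_{j+1}=\Delta(S)\pm S'\bar z+o(1)e_j .
\]
For $\xi_j=C\Pi d_j$ and $\zeta_j=Qd_j$, we obtain
\begin{equation}\label{eq:rec}
|\xi_{j+1}+\xi_j|\le\nu e_j,\qquad|\zeta_{j+1}|\le\vartheta|\zeta_j|+\nu e_j,
\end{equation}
with a constant $\nu=o(1)$, which we take to be at least $\epsilon$.

Let $p_j=|\xi_j|$ and $q_j=|\zeta_j|+\sqrt\nu\,|d_{j-1}|$. From \eqref{eq:section} and the choice of norm, $|d_j|=O(p_j+q_j)$. Therefore both $\nu e_j$ and $\sqrt\nu\,|d_j|$ are $O(\sqrt\nu)(p_j+q_j)$, and by \eqref{eq:rec} Lemma \ref{lem:cone} applies. In its first case, $\sum|d_j|<\infty$. In its second case, for large $j$,
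\[
\xi_{j+1}=-(1+o(1))\xi_j,\qquad u_{j+2}-u_j=(1+o(1))\xi_j .
\]
The maxima and the minima then form eventually monotone bounded sequences. So $\sum|\xi_j|<\infty$, and again $\sum|d_j|<\infty$.

\emph{Step 3: the limit.} By \eqref{eq:cauchy}, the full states at the times $t_{2j}$ converge. Along a subsequence, $T_{2j}$ and $T_{2j+1}$ have positive limits. By continuous dependence, the solution from the limit state is periodic, with two intervals of monotonicity per period. If its input is constant, then $\dot z=Az$ and $Cz=0$ along it. It is then an equilibrium, because $(A,C)$ is observable for small $\epsilon$. Otherwise it is a simple cycle. Since the $T_j$ are bounded, the original solution approaches its orbit.

If $A$ is Hurwitz, all solutions are bounded, and the last assertion follows.
\end{proof}

When the lightly damped mode is controllable, the symmetric slope range allowed by the circle criterion shrinks to zero with the damping. The number $\epsilon$ does not. Theorem \ref{th:order} therefore describes all bounded solutions in a range of slopes where that criterion gives no information.

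\section{Conclusion}\label{sec:conclusion}

For observable second-order plants satisfying \eqref{eq:H}, we have shown that a Lur'e system with a multi-loop Preisach operator is set stable exactly when it has no simple cycle. For the damped oscillator, this gives a sharp test on the signed-areas of the loops. That oscillator has the Poincar\'e--Bendixson property for sign-definite weighting functions, whereas butterfly operators can reproduce every smooth interval map. Small slopes give the Poincar\'e--Bendixson property in any order when one mode is lightly damped and the others are stable. We have not determined the largest slope range with this property, nor whether Theorem \ref{th:PB} holds for plants with a stable zero.

\end{document}
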